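# The Hardest Input Does Not Set the Rate: Sharp Bounds for Kernel Learning of Operators with Multiple Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator with several inputs becomes a single-input operator when all other inputs are frozen. Existing error bounds suggest that the hardest of these constituent problems sets the rate at which the whole operator can be learned. We show that this fails when the constituents are measured in kernel norms. Suppose that the $J$ inputs range over Sobolev balls with width exponent $\alpha$, and that every constituent lies in the unit ball of a Matérn space of smoothness $\nu$. The optimal uniform error from $N$ samples then has exact order $(\log N)^{-\nu(\alpha+1/(2J))}$. Each additional input lowers the exponent, and the fill-distance exponent $\nu\alpha$ is the best one valid for all $J$. We also find the exact order for inputs of unequal regularity and for inexact data. For general kernels with single-input rate $N^{-r}$, the worst joint exponent decays like $(1+1/(2r))^{-J}$.

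## 1 Introduction

Many solution operators in scientific computing depend on several functions, such as a coefficient, a source term and an initial condition. They are maps
$$G:X_1\times\cdots\times X_J\longrightarrow Y,$$
where $Y$ may itself be a product of output spaces.

Weihs, Liao, Sun and Schaeffer [16] analyze kernel encoder–decoder methods for such maps. Their reconstruction errors are maxima over the components, which leads to the principle that the hardest constituent problem sets the rate. For interpolation with a Matérn kernel of smoothness $\nu$, their learning error is bounded by $Ch^\nu$ times a joint norm of the encoded operator. Here $h$ is the fill distance of the encoded training inputs, and $C$ depends on the sensors. They attribute any worsening of this term with $J$ to single-operator theory, and they leave its dependence on the sample size open [16, Section 3.3].

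We ask how far the principle extends to the learning error. If every constituent lies in the unit ball of a reproducing kernel Hilbert space (RKHS), how well can any method learn $G$ from $N$ samples?

### 1.1 Main Contributions

1. **The exact rate for Matérn kernels.** If input $j$ has width exponent $\alpha_j$ and kernel smoothness $\nu_j$, Theorem 3.4 gives
$$\text{optimal error}\asymp(\log N)^{-\rho},\qquad\text{where}\qquad\sum_{j=1}^J\Big(\frac{\rho}{\nu_j}-\alpha_j\Big)_+=\frac12 .$$

2. **A criterion for the hardest-input principle.** Corollary 3.5 states exactly when $\rho$ equals the exponent of the hardest input. Two equally hard inputs always violate the principle. Even a strictly easier second input can lower the exponent.

3. **The role of data accuracy.** Theorem 3.6 determines how much of the gain over the fill-distance rate survives when the data are inexact.

4. **Exponential compounding for general kernels.** Theorem 3.9 gives a kernel whose single-input rate is $N^{-r}$ and whose joint exponent is at most $r(1+1/(2r))^{1-J}$. The base $1+1/(2r)$ is optimal.

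### 1.2 Related Works

**Multi-input operator learning.** Weihs and Schaeffer [17] and Yang et al. [18] prove upper bounds for operators that are Lipschitz in each input. Their exponents are set by the hardest input. Lower bounds for Lipschitz or $C^k$ operators appear in [8, 9, 17]. These results do not show an exponent that drops when a second, equally hard input is added.

**Kernel operator learning.** The single-input framework is due to Batlle et al. [1]. Kempf [7] derives conditions for allocating samples and sensors from sampling inequalities. Shi, Yang and Zhou [12] give a resolution-independent analysis through limiting kernels. We also place the kernel on the input function space, so that no constant depends on a mesh.

**Separate and joint approximation.** Bernstein [3] bounded the best polynomial approximation in two variables by the partial best approximations, at the cost of a logarithmic factor. Temlyakov [15] showed that this factor is needed. In our setting the loss is in the exponent. Two further classical ideas guided the Matérn proofs. One is Lévy's determinism of isotropic random fields on Hilbert space (see [2]). The other is the cross theorem for separately analytic functions [13].

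**Organization of the paper.** Section 2 collects background. Section 3 states the assumptions and results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Background

### 2.1 General Notation

Hilbert spaces are real and separable. We write $|\cdot|$ for a Hilbert norm, $(x)_+=\max\{x,0\}$, and $\delta_z$ for a Dirac mass. Constants $c,C>0$ may change from line to line. They may depend on $J$ and on fixed parameters, but never on $N$ or $Y$. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 Optimal Recovery in an RKHS

Let $k$ be a kernel with $k(x,x)\le1$ and RKHS $\mathcal H$. For a finite signed measure $\mu$, let $\|\mu\|_1$ be its total variation and set
$$\|\mu\|_*^2=\iint k\,d\mu\,d\mu .$$
Thus $\|\mu\|_*$ is the $\mathcal H$-norm of the *kernel mean* $\int k(\cdot,x)\,d\mu(x)$. If $f$ lies in the unit ball of the $Y$-valued RKHS with kernel $k\,\mathrm{Id}_Y$, then $|\int f\,d\mu|\le\|\mu\|_*$.

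For a finite set $\Xi$, the *power function* at $z$ is the minimum of $\|\delta_z-\mu\|_*$ over measures $\mu$ on $\Xi$. It equals the smallest worst-case error at $z$ from data on $\Xi$, and kernel interpolation attains it.

The next lemma is the log-determinant argument of Srinivas et al. [14], in the form we need.

**Lemma 2.1 (Selection with bounded weights).** *Suppose that a subset $S$ of the unit ball of a Hilbert space lies within distance $\eta\in(0,1]$ of a subspace of dimension $D\ge1$. Then there are $v_1,\dots,v_M\in S$, with $M\le CD\log(2D/\eta)$, such that every $v\in S$ satisfies $|v-\sum_l c_lv_l|\le4\eta$ for some coefficients with $\sum_l|c_l|\le4\sqrt M$.*

### 2.3 Matérn Kernels on Hilbert Spaces

The Matérn kernel with smoothness $\nu>0$ and length scale $\ell_0$ is the Gaussian mixture
$$k(x,y)=\int_0^\infty e^{-t|x-y|^2}w(t)\,dt,\qquad w(t)\propto t^{-\nu-1}e^{-\nu/(2\ell_0^2t)},\qquad\int_0^\infty w=1 .$$
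We have $w(t)\le Ct^{-\nu-1}$ for all $t$, and $w(t)\ge ct^{-\nu-1}$ for $t\ge1$.

In orthonormal coordinates, define
$$\varphi(x)=e^{-|x|^2}\big((\sqrt2x)^{\mathbf m}/\sqrt{\mathbf m!}\big)_{\mathbf m}\in\ell^2,$$
where $\mathbf m$ runs over finitely supported multi-indices. Then $\langle\varphi(x),\varphi(y)\rangle=e^{-|x-y|^2}$. Hence $x\mapsto(\varphi(\sqrt t\,x))_{t>0}\in L^2(w;\ell^2)$ is a feature map for $k$, and
$$f(x)=\int_0^\infty\langle F(t),\varphi(\sqrt t\,x)\rangle\,dt\quad\Longrightarrow\quad\|f\|_{\mathcal H}^2\le\int_0^\infty\frac{|F(t)|^2}{w(t)}\,dt. \tag{1}$$

**Lemma 2.2 (Finite differences).** *Let $p>\nu$ be an integer, $\kappa_l=(-1)^{l+1}\binom pl$ and $\gamma=\min\{\nu,1\}/2$. Then*
$$\Big\|\delta_z-\sum_{l=1}^p\kappa_l\delta_{z+lv}\Big\|_*\le C|v|^\nu,\qquad\|\delta_x-\delta_y\|_*\le C|x-y|^\gamma .$$

## 3 Main Results

We first fix the setting. We then give the estimates behind the lower and upper bounds, combine them into sharp rates, and turn to general kernels.

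### 3.1 Assumptions

**S.1 (Spaces).** The output space $Y\ne\{0\}$ is a Hilbert space. The inputs range over $K=K_1\times\cdots\times K_J$. In an orthonormal basis of the Hilbert space $X_j$,
$$K_j=\Big\{x:\sum_{i\ge1}x_i^2/a_{j,i}^2\le1\Big\},$$
where $a_{j,i}$ is nonincreasing in $i$ and $a_{j,i}\asymp i^{-\alpha_j}$ for some $\alpha_j>0$.

For a bounded Lipschitz domain $\Omega$, a ball of $H^s(\Omega)$ inside $H^t(\Omega)$, $t<s$, has this form with $\alpha=(s-t)/\dim\Omega$.

**K.1 (Kernels).** Each $k_j$ is a Matérn kernel on $X_j$ of smoothness $\nu_j$, restricted to $K_j$.

**O.1 (Operators).** A *section* of $G:K\to Y$ is obtained by freezing all inputs but one. The class $\mathcal F$ consists of all $G$ such that, for each $j$, every section in input $j$ lies in the unit ball of the RKHS with kernel $k_j\,\mathrm{Id}_Y$.

We study the optimal error
$$e_N=\inf_{x^1,\dots,x^N\in K}\ \inf_{\Phi}\ \sup_{G\in\mathcal F}\ \sup_{x\in K}\big|G(x)-\Phi\big(G(x^1),\dots,G(x^N)\big)(x)\big|,$$
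where $\Phi$ is an arbitrary reconstruction map. We write $e_N(\eta)$ when each observation may be perturbed by an arbitrary vector of norm at most $\eta$.

### 3.2 Hard Operators and Single-Input Estimates

Assumptions S.1 and K.1 hold in this subsection and the next. The lower bounds use bumps whose exponent is a product over the inputs. The sections of such a bump are wide or small, while its decay away from all coordinates of the center multiplies across the inputs.

**Lemma 3.1 (Product bumps).** *Let $0<\varepsilon\le1$ and $h_j>0$. Set $T_j=\varepsilon^{-2/\nu_j}$ and*
$$\Theta=\prod_{j=1}^J(1+T_jh_j^2),\qquad\Psi_z(x)=\int_1^2\exp\Big(-u\prod_{j=1}^J\big(1+T_j|x_j-z_j|^2\big)\Big)\,du .$$
*Let $z^1,\dots,z^M\in K$, with $M\le e^\Theta$, satisfy $|z_j^l-z_j^{l'}|\ge2h_j$ for all $j$ and all $l\ne l'$. Then, for $\mathbf c\in\mathbb R^M$, every section of $\sum_lc_l\Psi_{z^l}$ has RKHS norm at most $C|\mathbf c|/\varepsilon$.*

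The upper bounds rest on two single-input estimates, in which we drop the index $j$. Each replaces evaluation at $z$ by a measure $Q_z$ of bounded variation. It then approximates $Q_z$ very accurately by a sampling rule $A_z$ with large weights.

**Proposition 3.2 (Recovery below the fill distance).** *Fix $0<b\le1$. For large integers $n$, put $B=\lceil n^b\rceil$ and $T=Bn^{2\alpha}$. There are signed measures $Q_z$ on $K$, for $z\in K$, with*
$$\|Q_z\|_1\le C,\qquad\|\delta_z-Q_z\|_*\le CT^{-\nu/2}.$$
*For every integer $m\ge1$, there are a set $\Xi\subset K$ of at most $e^{C(n+mB)}$ points and signed measures $A_z$ on $\Xi$ with*
$$\|A_z\|_1\le2^{CmB},\qquad\|Q_z-A_z\|_*\le C2^{-m}T^{-\nu/2}.$$
*The constants do not depend on $n$, $m$ or $z$.*

**Proposition 3.3 (Recovery at the fill distance).** *For large integers $n$, there are signed measures $Q_z$ on $K$, for $z\in K$, with*
$$\|Q_z\|_1\le C,\qquad\|\delta_z-Q_z\|_*\le Cn^{-\nu\alpha}.$$
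*For every $L\ge1$, there are a set $\Xi\subset K$ of at most $e^{C_Ln}$ points and signed measures $A_z$ on $\Xi$ with*
$$\|A_z\|_1\le e^{C_Ln},\qquad\|Q_z-A_z\|_*\le e^{-Ln}.$$
*The constants do not depend on $n$ or $z$.*

### 3.3 Sharp Rates for Matérn Kernels

**Theorem 3.4 (Optimal error for multiple inputs).** *Let $\rho$ be the unique solution of $\sum_j(\rho/\nu_j-\alpha_j)_+=1/2$. Equivalently,*
$$\rho=\min_{\emptyset\ne I\subset\{1,\dots,J\}}\frac{\frac12+\sum_{j\in I}\alpha_j}{\sum_{j\in I}1/\nu_j}. \tag{2}$$
*Then $e_N\asymp(\log N)^{-\rho}$ for $N\ge2$.*

*The upper bound is attained by a linear method with scalar weights on a grid $\Xi_1\times\cdots\times\Xi_J\subset K$. The lower bound also holds for adaptively chosen inputs and, when $Y=\mathbb R$, for arbitrary linear measurements of $G$.*

Taken alone, input $j$ has exponent $\nu_j(\alpha_j+1/2)$. Let $\rho_*$ be the smallest of these exponents, attained at $j_*$.

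**Corollary 3.5 (When the hardest input sets the rate).**

1. *We have $\rho\le\rho_*$. Equality holds if and only if $\nu_j\alpha_j\ge\rho_*$ for every $j\ne j_*$.*
2. *If $\alpha_j=\alpha$ and $\nu_j=\nu$ for all $j$, then $e_N\asymp(\log N)^{-\nu(\alpha+1/(2J))}$.*
3. *On the unit ball of the RKHS with product kernel $\prod_jk_j\,\mathrm{Id}_Y$, which is a subset of $\mathcal F$, the optimal error has order $(\log N)^{-\rho_*}$. Kernel interpolation attains it.*

For example, take $\nu=1/2$ and balls of $H^1(0,1)$ in $L^2(0,1)$. Accuracy $\varepsilon$ needs $\log N\asymp\varepsilon^{-4/3}$ for one input and $\log N\asymp\varepsilon^{-8/5}$ for two. The joint sample size therefore exceeds every power of the single-input sample size. If the second input lies in $H^{5/4}$ instead, the separate exponents are $3/4$ and $7/8$, while $\rho=11/16$.

**Theorem 3.6 (Inexact data).** *Let $\alpha_j=\alpha$ and $\nu_j=\nu$ for all $j$, and fix $0<\sigma\le1$. Then, for $N\ge2$,*
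$$e_N\big(e^{-(\log N)^\sigma}\big)\asymp(\log N)^{-\nu(\alpha+\sigma/(2J))}.$$

**Remark 3.7 (Comparison with the fill-distance bound).** For identical inputs, the smallest fill distance of $N$ points in $K$ is $h_N\asymp(\log N)^{-\alpha}$. Hence
$$e_N\asymp h_N^\nu\,(\log N)^{-\nu/(2J)}.$$
On $\mathcal F$, a sensor-independent bound of the form $h_N^\nu$ can be improved by exactly this factor. No larger power of $h_N$ works for all $J$. By Theorem 3.6, no larger power works for any fixed $J$ if the data are accurate only to a power of $1/\log N$.

These results do not contradict the theorem of [16]. Our hard operators are smooth and have one-dimensional output, so they meet its regularity hypotheses. The additional difficulty is carried by the joint norm and the constants in its learning term, which cannot be replaced by a maximum over constituent problems.

**Remark 3.8 (Sensors and shared probes).** A grid uses the same probe functions for every parameter, as in the operator-valued formulation of [16]. This restriction costs nothing in the rate.

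The minimum-norm reconstruction $\Pi_j$ from sensor values maps $K_j$ into itself. By Lemma 2.2, evaluating the surrogate at $(\Pi_jx_j)_j$ adds at most $C\sum_j|x_j-\Pi_jx_j|^{\gamma_j}$ to the error. With the Sobolev recovery estimate of [16], $(\log N)^C$ quasi-uniform sensors per test input therefore preserve the rate.

### 3.4 General Kernels

For identical Matérn inputs, the exponent stays above $\nu\alpha$. General kernels have no such floor. We now drop S.1 and K.1, allow any kernels with $k_j(x,x)\le1$ on any sets $K_j$, and define $\mathcal F$ and $e_N$ as before.

**Theorem 3.9 (Exponential compounding).** *Let $r>0$, $J\ge1$ and $\theta=1+1/(2r)$.*

1. *If each $k_j$ has single-input error $O(N^{-r})$, then $e_N=O(N^{-s})$ for every $s<r/(1+\theta+\dots+\theta^{J-1})$.*
2. *There is a kernel $k$ on a countable set, with single-input error $O(N^{-r})$, such that $e_N\ge cN^{-r/\theta^{J-1}}$ for all $N\ge1$ when $k_1=\dots=k_J=k$.*

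The two exponents differ by a factor less than $2r+1$, uniformly in $J$. The worst joint exponent therefore has order $\theta^{-J}$. For comparison, the classical curse of dimension for Hölder classes gives $r/J$.

## 4 Conclusion

The hardest-input principle holds under a bound on the product-kernel norm, but bounds on the constituent problems do not imply it. For Matérn kernels on Sobolev balls, (2) gives the exact loss. For general kernels, the exponent can decay exponentially in the number of inputs.

The results concern deterministic worst-case error with designed training inputs. The hard operators are constructed, and we do not claim that they arise from a PDE. Two questions remain open: whether product-kernel interpolation attains the optimal rate on all of $\mathcal F$, and what the exact exponent in Theorem 3.9 is.

## Appendix A: Proofs

We use Maurey's sampling argument twice. If $V$ is a random vector in a Hilbert space, then some average of $M$ of its values lies within $(\mathbb E|V|^2/M)^{1/2}$ of $\mathbb EV$. This follows by computing the variance of an independent average.

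### A.1 Proofs of the Background Section

**Proof of Lemma 2.1.** Choose $M\le CD\log(2D/\eta)$ with $D\log(1+M/\eta^2)\le M$. Define recursively
$$R_m=\eta^2\mathrm{Id}+\sum_{l\le m}v_l\otimes v_l,\qquad s_m=\sup_{v\in S}\langle v,R_m^{-1}v\rangle,$$
and pick $v_{m+1}\in S$ with $\langle v_{m+1},R_m^{-1}v_{m+1}\rangle\ge s_m/2$. The sequence $s_m$ is nonincreasing. The rank-one determinant formula, followed by Hadamard's inequality in a basis adapted to the subspace, gives
$$(1+s_M/2)^M\le\det(\eta^{-2}R_M)\le(1+M/\eta^2)^De^M\le e^{2M}.$$
Thus $s_M\le16$. The claim follows from the Cauchy–Schwarz inequality and the ridge identity
$$\min_{\mathbf c}\Big\{\eta^{-2}\Big|v-\sum_lc_lv_l\Big|^2+|\mathbf c|^2\Big\}=\langle v,R_M^{-1}v\rangle.\qquad\square$$

**Proof of Lemma 2.2.** Let $\xi_t\sim\mathcal N(0,2t|v|^2)$. The first squared norm equals
$$\int\mathbb E|1-e^{\mathrm i\xi_t}|^{2p}w(t)\,dt\le C\int_0^\infty\min\{1,t|v|^2\}^pt^{-\nu-1}dt\le C|v|^{2\nu}.$$
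The second is at most $2|x-y|^{2\gamma}\int t^\gamma w(t)\,dt$. This integral is finite because $\gamma<\nu$. $\square$

### A.2 Proofs for the Hard Operators and Single-Input Estimates

**Proof of Lemma 3.1.** Freeze $x_i$ for $i\ne j$. Write $T=T_j$ and $R_l=\prod_{i\ne j}(1+T_i|x_i-z_i^l|^2)\ge1$. The substitution $t=uR_lT$ gives
$$\Psi_{z^l}(x)=\int g_l(t)e^{-t|x_j-z_j^l|^2}dt,\qquad g_l(t)=\frac{e^{-t/T}}{R_lT}\mathbf 1_{[R_lT,\,2R_lT]}(t).$$
By (1), the squared norm of the section is at most
$$\int_T^\infty\sum_{l,l'}c_lc_{l'}\,g_l(t)g_{l'}(t)\,e^{-t|z_j^l-z_j^{l'}|^2}\frac{dt}{w_j(t)}. \tag{3}$$
The same bound applies to any subfamily of the bumps. We have $g_l^2\le T^{-2}e^{-t/T}$, and since $T\ge1$,
$$\int_T^\infty T^{-2}e^{-t/T}\frac{dt}{w_j(t)}\le CT^{\nu_j}=C\varepsilon^{-2}. \tag{4}$$
Each single bump therefore has section norm at most $C/\varepsilon$.

By separation, at most $J-1$ indices $l$ satisfy $|x_i-z_i^l|<h_i$ for some $i\ne j$. We bound their contribution by the triangle inequality.

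For every other index, $g_l(t)\ne0$ implies
$$t(T^{-1}+h_j^2)\ge R_l(1+Th_j^2)\ge\Theta .$$
Among these indices, the off-diagonal entries of the quadratic form in (3) are thus at most $T^{-2}e^{-t/T}e^{-\Theta}$. Since $M\le e^\Theta$, the form is at most $2|\mathbf c|^2T^{-2}e^{-t/T}$. Now apply (4). $\square$

**Proof of Proposition 3.2.** Fix an integer $p\ge\nu(2\alpha+1)/b$, so that $p>\nu$. Note that $T\le n^{2\alpha+1}$.

*Step 1: reduction to products of spheres.* Put $n_0=\lceil n/\log n\rceil$, $\omega=(\log n)^2/n$ and $d=n^A$, where $A$ is a large fixed integer. Split $\{n_0+1,\dots,d\}$ into at most $Cn/\log n$ blocks $I$, on each of which $a_i$ varies by a factor at most $1+\omega$.

An *orbit* is the set of points with prescribed first $n_0$ coordinates, prescribed block norms $r_I$, and zero coordinates beyond $d$. Let $\mathcal O$ be the family of orbits contained in $K$ whose prescribed numbers are multiples of $1/d$. Then
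$$\#\mathcal O\le(Cd)^{Cn/\log n}\le e^{Cn}.$$

For $z\in K$, let $z'$ be its part beyond coordinate $n_0$, and set $y_l=z-l\omega z'$ for $1\le l\le p$. Obtain $\tilde y_l$ from $y_l$ by deleting the coordinates beyond $d$ and rounding the first $n_0$ coordinates and the block norms toward zero, to multiples of $1/d$. Since $(1+\omega)(1-l\omega)\le1$, the whole orbit of $\tilde y_l$ lies in $K$, and so belongs to $\mathcal O$.

For $A$ and $n$ large,
$$\omega|z'|\le Cn^{-\alpha-1}(\log n)^{\alpha+2}\le T^{-1/2},\qquad|y_l-\tilde y_l|\le a_d+C\sqrt n/d\le T^{-\nu/(2\gamma)}.$$
Lemma 2.2 gives $\|\delta_z-\sum_l\kappa_l\delta_{\tilde y_l}\|_*\le CT^{-\nu/2}$. It therefore suffices to prove the proposition for $z$ in one orbit $O\in\mathcal O$, with constants independent of $O$. We then combine the measures with the coefficients $\kappa_l$ and take the union of the sets $\Xi$. Blocks with $r_I=0$ are ignored below.

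*Step 2: a Markov semigroup on $O$.* Set $\Lambda=n^{2\alpha+b/2}$ and $\lambda_I=\min\{\Lambda,\min_{i\in I}a_i^{-2}\}$. Since $O\subset K$,
$$\sum_I\lambda_Ir_I^2\le1. \tag{5}$$
For $x,y\in O$ with unit block directions $\xi_I,\zeta_I$, consider the product of Poisson kernels
$$p_s(x,y)=\prod_I\frac{1-e^{-2s\lambda_I}}{|e^{-s\lambda_I}\xi_I-\zeta_I|^{\#I}} .$$
These are the densities of a symmetric Markov semigroup $P_s$ with respect to the uniform probability measure $\pi$ on $O$. The operator $P_s$ multiplies a product of spherical harmonics of degrees $(\ell_I)$ by $\exp(-s\sum_I\lambda_I\ell_I)$. This includes blocks of size one, where $\ell_I\in\{0,1\}$.

Let $s_0=n^{-2\alpha}=B/T$. For $i\in I$ we have $s_0\lambda_I\ge\min\{n^{b/2},c(i/n)^{2\alpha}\}$. Also $p_s(x,x)\le\prod_I(1-e^{-s\lambda_I})^{-\#I}$. Hence
$$\log p_{s_0}(x,x)\le n\int_0^\infty-\log\big(1-e^{-cu^{2\alpha}}\big)\,du+2de^{-n^{b/2}}\le Cn. \tag{6}$$

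*Step 3: the kernel on $O$.* Draw $t$ with density $w$. Given $t$, draw independent Poisson variables $N_I$ with means $2tr_I^2$. Then
$$k(x,y)=\mathbb E\prod_I\langle\xi_I,\zeta_I\rangle^{N_I}.$$
By Schoenberg's theorem [11], $\langle\xi,\zeta\rangle^N$ is a convex combination of the zonal harmonics $Z_\ell(\xi,\zeta)$ with $\ell\le N$, normalized by $Z_\ell(\xi,\xi)=1$. Thus $k=\mathbb E\prod_IZ_{\ell_I}$ for random degrees $\ell_I\le N_I$. Put $\mathsf L=\sum_I\lambda_I\ell_I$.

For a finite sum $\psi(\lambda)=\sum_lu_le^{-s_l\lambda}$ with $s_l\ge0$, write $[\psi]_z=\sum_lu_lP_{s_l}(z,\cdot)$, where $P_0(z,\cdot)=\delta_z$. Integrating the expansion of $k$ against this measure in both variables gives
$$\|[\psi]_z\|_*^2=\mathbb E\,\psi(\mathsf L)^2. \tag{7}$$
By (5) and $\lambda_I\le\Lambda$,
$$\mathbb E\big[e^{\mathsf L/(t+\Lambda)}\mid t\big]\le\exp\Big(\sum_I2tr_I^2\big(e^{\lambda_I/(t+\Lambda)}-1\big)\Big)\le e^4 .$$
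It follows that
$$\mathbb E\big(1-e^{-\mathsf L/T}\big)^{2p}\le C\int\min\Big\{1,\frac{t+\Lambda}T\Big\}^{2p}w(t)\,dt\le C(T^{-\nu}+n^{-bp})\le CT^{-\nu}. \tag{8}$$
Take $\psi(\lambda)=1-(1-e^{-\lambda/T})^p$ and $Q_z=[\psi]_z$. Then $\|Q_z\|_1\le2^p$, and (7) and (8) give the bound on $\|\delta_z-Q_z\|_*$.

*Step 4: removing times below $s_0$.* Let $D=mB$ and $v=e^{-\lambda/(mT)}$. Then $\psi=1-(1-v^m)^p$ and $v^D=e^{-s_0\lambda}$. We use the classical binomial cutoff
$$\chi=\sum_{l=D}^{8D}\binom{8D}lv^l(1-v)^{8D-l}\in[0,1].$$
If $v\le1/2$, then $\psi\le p2^{-m}$. If $v\ge1/2$, then, since $7D\ge p$ for large $n$,
$$1-\chi\le(8e)^D(1-v)^{7D}\le2^{p-2D}(1-v)^p.$$
In both cases $0\le\psi(1-\chi)\le p2^{p-m}(1-v^m)^p$. By (7) and (8),
$$\|Q_z-[\psi\chi]_z\|_*\le C2^{-m}T^{-\nu/2}. \tag{9}$$
As a polynomial in $v$, $\psi\chi$ is divisible by $v^D$, and its coefficients have absolute sum at most $2^p3^{8D}$. Therefore
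$$[\psi\chi]_z=\int P_{s_0}(y,\cdot)\,d\mu_z(y)\qquad\text{with}\qquad\|\mu_z\|_1\le2^p3^{8D}.$$

*Step 5: sampling.* Let $g_x=p_{s_0/2}(x,\cdot)\in L^2(\pi)$, so that $\langle g_x,g_y\rangle=p_{s_0}(x,y)$. Apply the sampling argument to
$$g_x\otimes(1,k(\cdot,x))\in L^2(\pi)\otimes(\mathbb R\oplus\mathcal H),\qquad x\sim\pi,$$
and contract the first factor with $g_y$. By (6), we obtain $x^1,\dots,x^M\in O$ such that the positive measures $S_y=M^{-1}\sum_lp_{s_0}(y,x^l)\delta_{x^l}$ satisfy
$$\big|\|S_y\|_1-1\big|+\|S_y-P_{s_0}(y,\cdot)\|_*\le e^{Cn}M^{-1/2}\qquad\text{for all }y\in O.$$
Choose $M\le e^{C(n+D)}$ so that the right side is at most $3^{-8D}2^{-m}T^{-\nu/2}$. Set $A_z=\int S_y\,d\mu_z(y)$. Then $\|A_z\|_1\le2^{p+1}3^{8D}$, and (9) gives the remaining bound. $\square$

**Proof of Proposition 3.3.** Fix an integer $p>\nu$. Write $\|x\|_K^2=\sum_ix_i^2/a_i^2$, with inner product $\langle\cdot,\cdot\rangle_K$.

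*Step 1: averaging inside $K$.* By the standard entropy estimate for diagonal operators [4], $K$ is covered by $e^{Cn}$ closed balls of radius $n^{-\alpha}$. Fix one such ball $U$ meeting $K$. Let $y$ minimize $\|\cdot\|_K$ on the compact convex set $U\cap K$, and put $\beta=(1-\|y\|_K^2)^{1/2}$.

For $z\in U\cap K$, minimality gives $\langle y,z-y\rangle_K\ge0$, so $\|z-y\|_K\le\beta$. We may thus write $z=y+\beta v$ with $v\in K$.

Choose an $n$-dimensional subspace of the first $n+1$ coordinates that is $\langle\cdot,\cdot\rangle_K$-orthogonal to $y$. Let $W$ be uniform on its Euclidean ball of radius $a_{n+1}$. Then $W\in K$ and $y+\beta W\in K$. For $u\in\{1/p,2/p,\dots,1\}$, let $\mu_{z,u}$ be the law of
$$z+u(y+\beta W-z)=y+\beta\big((1-u)v+uW\big)\in K.$$
Set $Q_z=\sum_l\kappa_l\mu_{z,l/p}$, using one covering ball for each $z$. Since $|y+\beta W-z|\le Cn^{-\alpha}$, Lemma 2.2 gives the claimed bounds on $Q_z$.

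*Step 2: the averages lie near a small subspace.* Let $\eta=e^{-(L+1)n}$. After translation by $y$, the kernel mean of $\mu_{z,u}$ is represented isometrically in $L^2(w;\ell^2)$ by
$$F(t)=\mathbb E\,\varphi\big(\sqrt t\,\beta((1-u)v+uW)\big).$$
We distinguish two ranges of $t$, using a large constant $L'$ that depends on $L$.

Suppose that $t\beta^2\ge L'n^{2\alpha+1}$. For an independent copy $W'$ of $W$,
$$|F(t)|^2=\mathbb E\,e^{-t\beta^2u^2|W-W'|^2}.$$
By comparing volumes, the event $|W-W'|\le e^{-2(L+1)}a_{n+1}$ has probability at most $\eta^2$. Off this event, the integrand is at most $\eta^2$ if $L'$ is large. Hence $|F(t)|\le2\eta$.

Suppose instead that $t\beta^2<L'n^{2\alpha+1}$. Put $\tau_i=1+(i/n)^{2\alpha}$. Every $x\in\sqrt t\,\beta K$ satisfies
$$\sum_{\mathbf m}\tau^{\mathbf m}\varphi(x)_{\mathbf m}^2=\exp\Big(2\sum_i(i/n)^{2\alpha}x_i^2\Big)\le e^{C_Ln}.$$
With $R=e^{C_Ln}\eta^{-2}$, the vector $F(t)$ thus lies within $\eta$ of the coordinate subspace $V$ indexed by $\{\mathbf m:\tau^{\mathbf m}\le R\}$. Its dimension is at most
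$$R^{1/\alpha}\prod_i\big(1-\tau_i^{-1/\alpha}\big)^{-1}\le R^{1/\alpha}\exp\Big(n\int_0^\infty-\log\big(1-(1+s^{2\alpha})^{-1/\alpha}\big)\,ds\Big)\le e^{C_Ln}.$$

In both ranges, $F(t)$ lies within $2\eta$ of $V$. Moreover, $|F|\le1$, the map $F$ is $\sqrt2a_1$-Lipschitz in $\sqrt t$, and $\int_{t>\eta^{-2/\nu}}w\le C\eta^2$. So $F$ lies within $C\eta$, in $L^2(w;\ell^2)$, of the $V$-valued step functions of $\sqrt t\in[0,\eta^{-1/\nu}]$ with step $\eta$.

Project this space of step functions onto the isometric copy of $\mathcal H$, and sum over the covering balls. All kernel means of the $\mu_{z,u}$ then lie within $C\eta$ of one subspace of $\mathcal H$ of dimension at most $e^{C_Ln}$.

*Step 3: sampling.* Lemma 2.1 selects $M\le e^{C_Ln}$ of these measures. Their combinations approximate every $\mu_{z,u}$ to within $C\eta$, with absolute coefficient sum at most $4\sqrt M$. By the sampling argument, each selected measure lies within $\eta/\sqrt M$ of a probability measure on $\lceil M/\eta^2\rceil$ points of $K$. Substituting these into $Q_z$ defines $A_z$. The total error is at most $C\eta\le e^{-Ln}$ for large $n$. $\square$

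### A.3 Proofs of the Sharp Rates

Every $G\in\mathcal F$ is continuous by Lemma 2.2. Integrating first in input $j$ gives
$$\Big|\int G\,d(\mu_1\otimes\cdots\otimes\mu_J)\Big|\le\|\mu_j\|_*\prod_{i\ne j}\|\mu_i\|_1. \tag{10}$$

**Proof of Theorem 3.4.** The two descriptions of $\rho$ agree because a sum of positive parts is the maximum of the sums over subsets.

*Lower bound.* Let $M=2N$ and $D=\lceil\log_2M\rceil$. The set $K_j$ contains a $D$-dimensional ball of radius $a_{j,D}$. By comparing volumes, it contains points $z_j^1,\dots,z_j^M$ at mutual distances at least $2h_j$, where
$$h_j=a_{j,D}/4\ge c(\log N)^{-\alpha_j}.$$
Put $z^l=(z_j^l)_j$ and $\varepsilon=c_0(\log N)^{-\rho}$. If $I$ attains the minimum in (2), then in the notation of Lemma 3.1,
$$\Theta\ge\prod_{j\in I}T_jh_j^2\ge c\,c_0^{-2\sum_{j\in I}1/\nu_j}\log N .$$
Choose $c_0$ so small that $\varepsilon\le1$ and $e^\Theta\ge100M$.

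Given $N$ linear measurements, let $V\subset\mathbb R^M$ consist of the vectors $\mathbf c$ for which they all vanish on $f=\sum_lc_l\Psi_{z^l}$. Then $\dim V\ge M/2$, so the orthogonal projection onto $V$ has a diagonal entry of at least $1/2$. Normalizing the corresponding column gives $\mathbf c\in V$ with $|\mathbf c|=1$ and $c_l\ge1/\sqrt2$ for some $l$.

We have $\Psi_{z^l}(z^l)=e^{-1}-e^{-2}$, and $0\le\Psi_{z^{l'}}(z^l)\le e^{-\Theta}$ for $l'\ne l$. Therefore
$$f(z^l)\ge\frac{e^{-1}-e^{-2}}{\sqrt2}-\frac1{100}>\frac1{10}.$$
Let $y_0\in Y$ be a unit vector. By Lemma 3.1, both operators $\pm c\varepsilon fy_0$ lie in $\mathcal F$. Both produce zero data, so every method errs by at least $c\varepsilon/10$ on one of them. For an adaptive method, apply this to the measurements it makes when all answers are zero.

*Upper bound.* Let $n$ be large and $\varepsilon=n^{-\rho}$. Put $b_j=2(\rho/\nu_j-\alpha_j)_+$, so that $\sum_jb_j=1$. Order the inputs so that $b_j>0$ exactly when $j\le J_0$. We use Proposition 3.2 with $b=b_j$ for $j\le J_0$, and Proposition 3.3 for $j>J_0$.

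Fix $z\in K$, and write $Q^j,A^j$ for the measures attached to $z_j$. In both cases $\|Q^j\|_1\le C$ and $\|\delta_{z_j}-Q^j\|_*\le C\varepsilon$. Define
$$\widehat G(z)=\int G\,d(A^1\otimes\cdots\otimes A^J).$$
Replace the $\delta_{z_j}$ by the $Q^j$ one at a time, and then the $Q^j$ by the $A^j$ one at a time. By (10),
$$|G(z)-\widehat G(z)|\le C\varepsilon+C\sum_{j=1}^J\|Q^j-A^j\|_*\prod_{i<j}\|A^i\|_1. \tag{11}$$

For $j\le J_0$, Proposition 3.2 gives $\|A^j\|_1\le2^{C_0m_jB_j}$ for a fixed integer $C_0$. Choose
$$m_1=1,\qquad m_{j+1}=m_j(1+C_0B_j).$$
Then $\prod_{i<j}\|A^i\|_1\le2^{m_j}$, so the $j$th term of (11) is at most $C\varepsilon$. Moreover,
$$m_jB_j\le m_{J_0+1}\le C\prod_{i\le J_0}B_i\le Cn. \tag{12}$$
These inputs therefore use at most $e^{Cn}$ points and have total variation at most $e^{Cn}$.

For $j>J_0$, choose the constants $L_j$ in turn so that $e^{-L_jn}\prod_{i<j}\|A^i\|_1\le\varepsilon$ for all $z$. They do not depend on $n$.

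The error is now at most $Cn^{-\rho}$, and the grid has at most $e^{C_1n}$ points. Take $n=\lfloor\log N/C_1\rfloor$. Bounded values of $N$ are covered by $e_N\le1$. $\square$

**Proof of Corollary 3.5.** In the sum $\sum_j(\rho_*/\nu_j-\alpha_j)_+$, the term $j_*$ equals $1/2$. As a function of the exponent, this sum is strictly increasing wherever it is positive. This proves part 1, and part 2 follows from the defining equation for $\rho$.

For part 3, Theorem 3.4 with one input gives sets $\Xi_j$ of at most $N^{1/J}$ points whose power functions $\mathsf P_j$ are at most $C(\log N)^{-\rho_*}$. On their product, the squared power function of the product kernel is
$$1-\prod_j(1-\mathsf P_j^2)\le\sum_j\mathsf P_j^2.$$
For the lower bound, apply the single-input result to the functions $f(x_{j_*})\prod_{j\ne j_*}k_j(x_j,0)$. $\square$

**Proof of Theorem 3.6.** For the upper bound, repeat the construction in Theorem 3.4 with $b_j=\sigma/J$ for all $j$. With exact data, its error is at most $Cn^{-\nu(\alpha+\sigma/(2J))}$. As in (12), the product rule has total variation at most $e^{Cn^\sigma}$. Take $n=\lfloor c\log N\rfloor$ with $c$ small. The grid then has at most $N$ points, and the perturbations contribute at most $e^{-(\log N)^\sigma/2}$.

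For the lower bound, use the $2N$ separated points of $K_j$ from the proof of Theorem 3.4. One of them, $z_j$, has distance at least $h_j$ from the $j$th component of every training input. Take $\varepsilon=c_0(\log N)^{-\nu(\alpha+\sigma/(2J))}$, with $c_0$ so small that $\varepsilon\le1$ and $\Theta\ge(\log N)^\sigma$.

By Lemma 3.1 with $M=1$, the operators $\pm c\varepsilon\Psi_zy_0$ lie in $\mathcal F$. Their norms at the training inputs are at most $e^{-\Theta}$, so both are compatible with zero data. At $z$ they differ by a constant multiple of $\varepsilon$. $\square$

### A.4 Proof for General Kernels

**Proof of Theorem 3.9.** *Part 1.* The functions $k_j(\cdot,x)$ lie within $\eta$ of a subspace of dimension $O(\eta^{-1/r})$. Lemma 2.1 gives rules $A_z^j$ on $M(\eta)=\lceil C\eta^{-1/r}\log(2/\eta)\rceil$ points with
$$\|\delta_z-A_z^j\|_*\le4\eta,\qquad\|A_z^j\|_1\le4\sqrt{M(\eta)}.$$
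Use accuracy $\eta_j$ for input $j$, where $\eta_1=\varepsilon$ and $\eta_{j+1}=\eta_j/\sqrt{M(\eta_j)}$. Inequality (10) holds for finitely supported measures and any kernels. Telescoping shows that the product rule has error at most $C\varepsilon$.

By induction, $M(\eta_j)=\varepsilon^{-\theta^{j-1}/r+o(1)}$ as $\varepsilon\to0$. The grid therefore has $\varepsilon^{-(1+\theta+\dots+\theta^{J-1})/r+o(1)}$ points.

*Part 2: the kernel.* For each $q\in\{2,4,8,\dots\}$, put $n_\ell=q^{\theta^{\ell-1}}$ for $1\le\ell\le J$. Then
$$n_\ell^r=q^r(n_1\cdots n_{\ell-1})^{1/2}. \tag{13}$$
Let $Z_q$ be a set of $\lfloor n_J\rfloor$ points. We construct kernels $g_1,\dots,g_J$ on $Z_q$ such that $g_\ell$ has unit diagonal, rank at most $Cn_\ell$, and off-diagonal entries in $[0,Cn_\ell^{-1/2}]$.

Take $g_J$ to be the identity matrix. For $\ell<J$ we follow DeVore [5]. Choose a prime $P\in[\sqrt{n_\ell},4\sqrt{n_\ell}]$, and assign to the points of $Z_q$ distinct polynomials over $\mathbb F_P$ of degree at most $\Delta=\lceil2\theta^{J-1}\rceil$. Let $g_\ell(x,y)$ be the fraction of arguments at which the two polynomials agree. This is the Gram matrix of the normalized indicators of their graphs. Its rank is at most $P^2$, and its off-diagonal entries are at most $\Delta/P$.

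On the disjoint union of the $Z_q$, let $k$ be block diagonal with blocks $J^{-1}\sum_\ell n_\ell^{-2r}g_\ell$. Extend each $g_\ell$ by zero. Keeping the terms with $n_\ell\le R$, over all $q$, leaves rank $O(R)$ and changes each feature vector by at most $R^{-r}$. The set $\{k(\cdot,x)\}\cup\{0\}$ is thus compact, with Kolmogorov widths $O(N^{-r})$.

A compact subset of a Hilbert space with these widths is approximated at the same rate by the span of $N$ of its own elements ([6, Corollary 3.3]; see [10] for kernels). The single-input error is therefore $O(N^{-r})$.

*Part 2: the hard operator.* Take the least $q$ with $\#Z_q>JN$, so that $q^{\theta^{J-1}}\asymp N$. Choose $z\in Z_q$ that is not a component of any training input. For $1\le m\le J$, define
$$\Psi_m(x_1,\dots,x_m)=\sum_{(S_1,\dots,S_a)}(-1)^{m-a}\prod_{i=1}^a\prod_{j\in S_i}g_{\#S_1+\dots+\#S_i}(x_j,z),$$
where the sum runs over ordered partitions of $\{1,\dots,m\}$ into nonempty sets. This function is symmetric. Every term of $\Psi_J$ contains a factor $g_J$, so $\Psi_J$ vanishes at all training inputs.

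We claim that, for $m\ge2$,
$$\Psi_m(x_1,\dots,x_{m-1},z)=\Psi_{m-1}(x_1,\dots,x_{m-1}). \tag{14}$$
To see this, fix an ordered partition of $\{1,\dots,m-1\}$. Adding $m$ to $S_i$ and inserting $\{m\}$ just before $S_i$ give equal products with opposite signs. The only term left comes from appending $\{m\}$ at the end, and it equals the corresponding term of $\Psi_{m-1}$. In particular, $\Psi_J(z,\dots,z)=1$.

Now consider a section of $\Psi_J$. By (14), we may remove all frozen inputs equal to $z$. This leaves a section of some $\Psi_m$ whose $m-1$ frozen inputs differ from $z$.

In each term, the $i$th smallest subscript of $g$ is at least $i$. The frozen factors thus have product at most $C(n_1\cdots n_{m-1})^{-1/2}$. The free factor $g_\ell(\cdot,z)$ has $\ell\le m$, so its RKHS norm is at most $\sqrt J\,n_m^r$. By (13), the section has norm at most $Cq^r$.

For a unit vector $y_0\in Y$, both operators $\pm cq^{-r}\Psi_Jy_0$ therefore lie in $\mathcal F$ and produce zero data. Evaluating at $(z,\dots,z)$ gives
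$$e_N\ge cq^{-r}\ge cN^{-r/\theta^{J-1}}.\qquad\square$$
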